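# Re-scaled $L_2$-Boosting with Implicit Structure Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based re-scaled boosting with truncation (KReBooT) uses re-scaling to gain speed and truncation to keep the $\ell_1$ norm small. We ask whether re-scaling can deliver the speed without the structure. For every dictionary whose elements have comparable norms, we show that the $\ell_1$ norm of the $k$-th iterate has the exact order $\min\{l_k,N_k\}$, where $l_k$ is the truncation level and $N_k$ is the norm of a LASSO solution. We then prove an inverse theorem: for $\sigma<1/2$, the untruncated algorithm converges at the rate $k^{-\sigma}$ if and only if the target lies in the interpolation space of Barron, Cohen, Dahmen and DeVore. Finally, for normalized dictionaries we find the largest $\ell_1$ growth that is compatible with the rate $k^{-\sigma}$. It is $k^{1/2-\sigma}$ for $\sigma<1/2$, it is $2^{\sqrt{\log_4k}}$ up to logarithmic factors for $\sigma=1/2$, and it is $(\log k)^{1/\log_2(\sigma/(1-\sigma))}$ for $1/2<\sigma<1$. Bounded norms are forced only at $\sigma=1$.

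**Keywords:** boosting, kernel methods, re-scaling, inverse theorem, $K$-functional

## 1. Introduction

Boosting builds a regression estimator by adding one weak learner at a time. Two quantities describe the outcome: the error after $k$ iterations, and the $\ell_1$ norm of the coefficients. The second one, often called the structure of the estimator, governs its stability and enters most bounds on its variance.

The two quantities have been treated by different devices. *Re-scaling* shrinks the current estimator before each line search (Barron et al., 2008; Lin et al., 2015; Xu et al., 2017). It gives an error of order $k^{-1/2}$ for targets of finite $\ell_1$ norm, which plain $L_2$-Boosting cannot guarantee (Livshits, 2009). *Truncation* restricts the range of the line search and thereby bounds the coefficients (Zhang and Yu, 2005). Wang, Guo and Lin (2020) observed that no structure guarantee was available for re-scaled boosting (RBoosting), and combined the two devices in KReBooT.

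This division of labor raises a question that seems not to have been asked. *Can re-scaled boosting be fast without being structured? More precisely, how large can its $\ell_1$ norm become while its error decays at a given rate?*

Earlier work does not suggest an answer. Greedy methods with a proven $\ell_1$ bound usually receive a radius or a penalty as an input (Freund et al., 2017; Yu et al., 2017). The orthogonal greedy algorithm is fast, but its third iterate can have an arbitrarily large $\ell_1$ norm for a target of $\ell_1$ norm at most one (Siegel and Xu, 2022). Barron et al. (2008) showed that membership in an interpolation space is sufficient for a polynomial rate. Known inverse theorems for redundant systems require geometric conditions, such as incoherence or spectral bounds on Gram matrices (Gribonval and Nielsen, 2006; Li et al., 2026).

In this paper, we answer the question without any such condition. We show that re-scaling is itself a structure constraint, which keeps the iterates near the LASSO path. We then reverse the theorem of Barron et al. (2008). To our knowledge, this is the first characterization of the convergence classes of a greedy algorithm that holds for every normalized dictionary. The characterization breaks down at the rate $k^{-1/2}$, and we determine what replaces it. The exponents in that range come from a sharp constant: RBoosting can overshoot the minimal $\ell_1$ norm by a factor of two, and this loss can recur at infinitely many scales. All theorems are deterministic, and rates refer to the norm of the error rather than its square.

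Section 2 describes the algorithms. Section 3 gives two-sided estimates of their structure. Section 4 contains the inverse theorem and the sharp growth law. Proofs are collected in Section 5.

## 2. Re-scaled Boosting with and without Truncation

Let $\mathbb H$ be a real Hilbert space, $y\in\mathbb H$ a target, and $S\subset\mathbb H$ a dictionary of weak learners with
$$0<\tau\le\|g\|\le1,\qquad g\in S.$$
We call $S$ normalized if $\tau=1$. For $h\in\operatorname{span}S$, let $\|h\|_{\ell_1}$ be the infimum of $\sum|a_i|$ over finite representations $h=\sum a_ig_i$ with $g_i\in S$. Write $\|u\|_S=\sup_{g\in S}|\langle u,g\rangle|$. Then
$$|\langle u,h\rangle|\le\|u\|_S\|h\|_{\ell_1},\qquad \|h\|_S\le\|h\|\le\|h\|_{\ell_1}.$$

Set $\alpha_k=2/(k+2)$ and let $l_k\in(0,\infty]$ be nondecreasing. Starting from $f_0=0$, and writing $r_k=y-f_k$, the algorithm repeats two steps.

*Step 1 (Selection).* Choose $g_k\in S\cup(-S)$ with $\langle r_{k-1},g_k\rangle=\|r_{k-1}\|_S$.

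*Step 2 (Re-scaled line search).* Set $f_k=(1-\alpha_k)f_{k-1}+\alpha_kb_kg_k$, where $b_k$ minimizes $\|y-f_k\|$ subject to $|b_k|\le l_k$.

This is KReBooT, for which Wang et al. (2020) recommend $l_k=c_0\log(k+1)$. The case $l_k\equiv\infty$ is RBoosting. We assume that the supremum in Step 1 is attained, as it is for compact $S$. Our general estimates hold for any resolution of ties. In our examples, ties go to the smallest index.

In kernel-based boosting, $S=\{K_{x_1},\dots,K_{x_m}\}$ for a Mercer kernel $K$ on a compact space, and $\mathbb H$ carries the empirical inner product. Multiplying this inner product by a constant does not change the iterates, so $\tau$ is the ratio of the shortest to the longest $K_{x_i}$. Suppose the inputs are drawn independently from $\rho_X$ and $K(x,x)>0$ on its support. Then $\tau$ almost surely stays bounded away from zero as $m\to\infty$. Indeed, the empirical norms of $K_x$ converge uniformly to the $L^2_{\rho_X}$ norms, which are continuous and positive on the support.

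Put $W_k=(k+1)(k+2)$, so that $(1-\alpha_k)W_k=W_{k-1}$. Unrolling Step 2 gives
$$f_k=\sum_{j=1}^k\omega_{jk}b_jg_j,\qquad \omega_{jk}=\frac{\alpha_jW_j}{W_k}=\frac{2(j+1)}{W_k},\qquad\sum_{j=1}^k\omega_{jk}=1-\frac2{W_k}.\tag{1}$$
Hence
$$\|f_k\|_{\ell_1}\le B_k:=\sum_{j=1}^k\omega_{jk}|b_j|\le l_k,$$
which is Lemma 1 of Wang et al. (2020). Our upper bounds are proved for $B_k$, so they apply to the coefficients that the algorithm actually outputs.

## 3. Structure of the Iterates

For finite $S$, parametrize the LASSO path by
$$h_t=\arg\min_{h\in\operatorname{span}S}\left\{\|y-h\|^2+t^{-1}\|h\|_{\ell_1}^2\right\},\qquad N_t=\|h_t\|_{\ell_1},\qquad t>0.$$
Our first theorem identifies the number of iterations with the parameter $t$.

**Theorem 1.** *Let $S$ be finite and let $l_{k^2}\le2l_k$ for all $k$. Then, for every $y$ and every $k\ge64$,*
$$\frac1{160}\min\{l_k,N_k\}\le\|f_k\|_{\ell_1}\le\min\{l_k,16\tau^{-2}N_k\}.$$
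*If moreover $l_k\ge2N_k$, then $\|f_k-h_k\|\le9\tau^{-1}N_kk^{-1/2}$.*

The hypothesis covers $l_k=c_0\log(k+1)$, constant $l_k$, and $l_k\equiv\infty$. Thus truncation changes the order of the $\ell_1$ norm only when the LASSO solution $h_k$ itself violates the constraint. The constants do not depend on the sample size, the noise, or the conditioning of the kernel matrix. By comparison, forward stagewise regression reproduces the LASSO path exactly, but only under monotonicity conditions (Efron et al., 2004; Hastie et al., 2007).

Without truncation, the leading constant can be determined.

**Theorem 2.** *For every dictionary, every $h\in\operatorname{span}S$ and every $k\ge1$, RBoosting satisfies*
$$\|f_k\|_{\ell_1}\le\|h\|_{\ell_1}+\tau^{-1}\sqrt{(\|h\|_{\ell_1}+\|y\|)^2+\tfrac23k\|y-h\|^2}.$$
*In particular, if $S$ is normalized and $y\in\operatorname{span}S$, then*
$$\|f_k\|_{\ell_1}\le2\|y\|_{\ell_1}+\|y\|.$$
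*The factor $2$ is optimal. For any $a<2$ and $C>0$, there are a normalized $S$ and $y\in\operatorname{span}S$ with $\liminf_k\|f_k\|_{\ell_1}>a\|y\|_{\ell_1}+C\|y\|$.*

This boundedness is due to re-scaling. For plain $L_2$-Boosting and a target in the closed convex hull of $\pm S$, bounded $\ell_1$ norms would give $\|r_k\|^2\le C\|r_k\|_S$. That inequality implies the rate $k^{-1/2}$, which fails in the example of Livshits (2009).

## 4. Inverse Theorems and Sharp Growth Rates

Define the $K$-functional
$$\mathcal K(y,t)=\inf_{h\in\operatorname{span}S}\{\|y-h\|+t\|h\|_{\ell_1}\}.$$
For $0<\sigma<1/2$, the condition $\mathcal K(y,t)=O(t^{2\sigma})$ as $t\to0$ defines the interpolation space $\mathcal B_p$ of Barron et al. (2008), with $1/p=1/2+\sigma$.

Their relaxed greedy algorithm (RGA) is a close relative of RBoosting. It uses a normalized dictionary, selects $g_k$ by correlation with $y-(1-\alpha_k)f_{k-1}$, and takes $\alpha_k=1/k$ or $\alpha_k=\min\{1,2/k\}$. Their Theorem 2.4 states that $\|r_k\|\le2\mathcal K(y,k^{-1/2})$ for both choices. The next theorem supplies the converse.

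**Theorem 3.** *Let $f_k$ be generated by RBoosting or by the RGA, and let $0<\theta<1/2$. There is a constant $C$, depending only on $\theta$ and $\tau$, such that for every $y$ and $k\ge1$,*
$$\frac13\|y-f_k\|\le\mathcal K(y,k^{-1/2})\le Ck^{-\theta}\sum_{j=0}^k(j+1)^{\theta-1}\|y-f_j\|.$$
*Consequently, for $0<\sigma<1/2$,*
$$\|y-f_k\|=O(k^{-\sigma})\quad\Longleftrightarrow\quad\mathcal K(y,t)=O(t^{2\sigma}).\tag{2}$$

Nothing similar holds for best $k$-term approximation. Take an orthonormal system $\{e_n,e_n'\}_{n\ge1}$, let $S$ consist of the $e_n'$ and the normalizations of $e_n'+2^{-n^2}e_n$, and let $y=\sum2^{-n}e_n$. Then $2n$ terms achieve an error below $2^{-n}$. Testing against $e_n$, however, gives $\mathcal K(y,2^{-n^2})\ge2^{-n}$.

For kernels, Theorem 3 shows that the source conditions of learning theory are necessary as well as sufficient. Let $L_Kf=\int K_xf(x)\,d\rho_X$.

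**Corollary 4.** *Let $\mathbb H=L^2_{\rho_X}$ and $S=\{K_x:x\in\operatorname{supp}\rho_X\}$, where $0<K(x,x)\le1$ on the support. RBoosting converges to $y$ at a polynomial rate if and only if $y\in L_K^s(\mathbb H)$ for some $s>0$. More precisely, $y\in L_K^s(\mathbb H)$ with $s\le1$ gives the rate $k^{-s/2}$, and the rate $k^{-\sigma}$ with $\sigma<1/2$ gives $y\in L_K^s(\mathbb H)$ for all $0<s<\sigma$.*

At $\sigma=1/2$, the equivalence (2) would say that the rate $k^{-1/2}$ forces bounded $\ell_1$ norms. This is false, and it remains false for much faster rates. Our last theorem gives the correct law. Define
$$\Lambda_\sigma(k)=\begin{cases}k^{1/2-\sigma},&0<\sigma<1/2,\\[2pt] 2^{\sqrt{\log_4k}},&\sigma=1/2,\\[2pt] (\log k)^{1/\log_2\frac{\sigma}{1-\sigma}},&1/2<\sigma<1,\\[2pt] 1,&\sigma=1.\end{cases}$$

**Theorem 5.** *Let $0<\sigma\le1$. There are constants $c,C>0$, depending only on $\sigma$, such that the following statements hold for RBoosting.*

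*(i) If $S$ is normalized and $\|y-f_k\|\le A(k+1)^{-\sigma}$ for all $k\ge0$, then $\|f_k\|_{\ell_1}\le CA\,\Lambda_\sigma(k)$ for all $k\ge2$.*

*(ii) There are a normalized $S$ and a target $y$ such that $\|y-f_k\|\le(k+1)^{-\sigma}$ for all $k\ge0$ and $\|f_k\|_{\ell_1}\ge c\,\Lambda_\sigma(k)$ for all large $k$.*

*When $\sigma=1/2$, the bound in (i) is to be multiplied by $\sqrt{\log k}$ and the bound in (ii) divided by $\sqrt{\log k}$.*

For instance, the worst $\ell_1$ growth is of order $\log k$ at the rate $k^{-2/3}$, and of order $\sqrt{\log k}$ at the rate $k^{-4/5}$. By Theorem 2, the targets in (ii) with $\sigma<1$ lie outside every multiple of the closed convex hull of $\pm S$.

The range $\sigma\le1$ is the natural one. Since $r_k-(1-\alpha_k)r_{k-1}=\alpha_k(y-b_kg_k)$, an error $o(1/k)$ forces $y$ to be a limit of multiples of single weak learners. We have not closed the logarithmic gap at $\sigma=1/2$, and we claim sharpness only for normalized dictionaries.

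On any finite horizon, the examples for Theorems 2 and 5 are kernel examples. Their dictionaries are linearly independent. Keep finitely many elements, say $m$, including those selected and those needed to represent $y$ in Theorem 2. Projecting $y$ onto their span preserves the iterates up to the horizon and does not increase the errors. If $G$ is their Gram matrix, then $K=G^{1/2}$ is a kernel on $\{1,\dots,m\}$ whose sections have empirical Gram matrix $G/m$.

## 5. Proofs

### 5.1 Proof of Theorem 1

The classical analysis compares the line search with the step $b=\|h\|_{\ell_1}$ (Jones, 1992; Barron et al., 2008; Wang et al., 2020). We make the same comparison, but keep the amount by which the line search wins.

**Lemma 6.** *If $h\in\operatorname{span}S$ and $H=\|h\|_{\ell_1}\le l_j$, then*
$$\|r_j\|^2+\tau^2\alpha_j^2(b_j-H)^2\le(1-\alpha_j)^2\|r_{j-1}\|^2+2\alpha_j(1-\alpha_j)\langle r_{j-1},y-h\rangle+\alpha_j^2\|y-Hg_j\|^2.\tag{3}$$

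*Proof.* The quadratic $\psi(b)=\|(1-\alpha_j)r_{j-1}+\alpha_j(y-bg_j)\|^2$ has leading coefficient at least $\tau^2\alpha_j^2$. Since $H$ is feasible, $\psi'(b_j)(H-b_j)\ge0$. So the left side of (3) is at most $\psi(H)$. Expand $\psi(H)$ and use $\langle r_{j-1},h\rangle\le H\langle r_{j-1},g_j\rangle$. ∎

We combine Lemma 6 with the following consequence of (1) and Jensen's inequality:
$$(B_k-H)_+^2\le\sum_{j=1}^k\omega_{jk}(|b_j|-H)_+^2,\qquad\text{where }(|b_j|-H)_+\le|b_j-H|.\tag{4}$$

**Lemma 7.** *If $H=\|h\|_{\ell_1}\le l_{\lceil\sqrt k\rceil}$ and $Q=H^2+4\|y\|_SH$, then*
$$\|r_k\|^2-\|y-h\|^2+\tau^2\alpha_k(B_k-H)_+^2\le4\alpha_kQ.$$

*Proof.* Every $f$ with $\|f\|_{\ell_1}\le H$ satisfies
$$\|y-f\|^2-\|y-h\|^2\le\|f\|^2+2\langle y,h-f\rangle\le Q.\tag{5}$$
Put $\Delta_j=\|r_j\|^2-\|y-h\|^2$, and let $n$ be the number of indices $j$ with $l_j<H$. Then $n^2+1\le k$, so $W_n\le3k$. For $j\le n$ we have $|b_j|<H$, and hence $\Delta_n\le Q$ by (5).

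For $j>n$, apply (5) to $f=Hg_j$. The right side of (3) is then at most $\|(1-\alpha_j)r_{j-1}+\alpha_j(y-h)\|^2+\alpha_j^2Q$. By convexity,
$$\Delta_j+\tau^2\alpha_j^2(b_j-H)^2\le(1-\alpha_j)\Delta_{j-1}+\alpha_j^2Q.$$
Multiply by $W_j$ and sum over $n<j\le k$. Using $\alpha_j\ge\alpha_k$, $\alpha_j^2W_j\le4$ and (4), we get
$$W_k\left[\Delta_k+\tau^2\alpha_k(B_k-H)_+^2\right]\le W_nQ+4kQ\le7kQ.$$
Finally, $7k/W_k\le4\alpha_k$. ∎

**Proof of Theorem 1.** Put $\lambda_t=N_t/t$. The optimality conditions for $h_t$ are $\|y-h_t\|_S=\lambda_t$ and $\langle y-h_t,h_t\rangle=\lambda_tN_t$. They give $\|y\|_S\le N_t+\lambda_t$ and, for all $f\in\operatorname{span}S$,
$$\|y-f\|^2-\|y-h_t\|^2\ge\|f-h_t\|^2-2\lambda_t(\|f\|_{\ell_1}-N_t).\tag{6}$$
Take $f=h_s$, exchange $s$ and $t$, and add. This yields $(\lambda_t-\lambda_s)(N_s-N_t)\ge0$. Since $N_t=t\lambda_t$, it follows that $N_t$ is nondecreasing and $\lambda_t$ is nonincreasing. In particular, $N_t$ is continuous. It tends to zero as $t\to0$, because $N_t^2\le t\|y\|^2$. Write $l'=l_{\lceil\sqrt k\rceil}$, so that $l_k\le2l'$.

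*Upper bound.* If $N_k>l'$, then $B_k\le l_k<2N_k$. Otherwise, apply Lemma 7 with $h=h_k$ and $H=N_k$, for which $Q\le9H^2$. Put $x=(B_k-H)_+$. By (6) and $2/3\le k\alpha_k\le2$,
$$k\|f_k-h_k\|^2+\tfrac23\tau^2x^2\le2Hx+72H^2\le\tfrac13\tau^2x^2+75\tau^{-2}H^2.$$
Hence $x\le15\tau^{-2}H$ and $\|f_k-h_k\|\le9\tau^{-1}Hk^{-1/2}$. This second case applies whenever $l_k\ge2N_k$.

*Lower bound.* We may assume $N_k>0$. Choose $t\le k/80$ with
$$N_t=H:=\min\{N_{k/80},l'\}\ge\tfrac1{80}\min\{N_k,l_k\}.$$
Then $\lambda_t\ge80H/k$. Lemma 7 with $h=h_t$, inequality (6) and $k\ge64$ give
$$2\lambda_t(H-\|f_k\|_{\ell_1})\le\frac8k(5H^2+4\lambda_tH)\le\lambda_tH.$$
Therefore $\|f_k\|_{\ell_1}\ge H/2$. ∎

### 5.2 Proof of Theorem 2

A different weighting of (3) retains the whole history of the residuals.

**Lemma 8.** *For RBoosting and any $h\in\operatorname{span}S$, with $H=\|h\|_{\ell_1}$ and $\varepsilon=\|y-h\|$,*
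$$\frac{k+2}2\|r_k\|^2+\tau^2(B_k-H)_+^2\le(H+\|y\|)^2+\frac1{W_k}\sum_{j=0}^{k-1}W_j\left(2\varepsilon\|r_j\|-\tfrac12\|r_j\|^2\right).$$

*Proof.* Let $p_j=W_j/\alpha_j$. Then $p_0=2$ and
$$p_j(1-\alpha_j)^2=p_{j-1}-\tfrac12W_{j-1},\qquad p_j\alpha_j(1-\alpha_j)=W_{j-1},\qquad p_j\alpha_j^2=W_k\omega_{jk}.$$
Multiply (3) by $p_j$, bound $\langle r_{j-1},y-h\rangle$ by $\varepsilon\|r_{j-1}\|$, and sum over $1\le j\le k$. The terms $p_j\|r_j\|^2$ telescope. The initial term and the last terms of (3) contribute at most
$$2\|y\|^2+(W_k-2)(H+\|y\|)^2\le W_k(H+\|y\|)^2.$$
Divide by $W_k$ and use (4). ∎

The lower bounds come from one construction, which is given in Section 5.5.

**Proposition 9.** *Let $1/2\le\sigma<1$, and define $T_1=9$ and $T_{n+1}^{1-\sigma}=4^{n-1}(n+1)^2T_n^\sigma$.*

*(a) There are a normalized dictionary and a target for which RBoosting satisfies $\|r_k\|\le4(k+1)^{-\sigma}$ for all $k$, and $\|f_k\|_{\ell_1}\ge c2^n$ whenever $n\ge2$ and $k\ge2T_n$. Here $c>0$ is absolute.*

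*(b) For arbitrarily large $Z$, there are a normalized dictionary and a target in its span with $\|y\|\le2$, $\|y\|_{\ell_1}^2\le Z/2+12$ and $\liminf_k\|f_k\|_{\ell_1}^2\ge2Z$.*

**Proof of Theorem 2.** We have $2\varepsilon x-x^2/2\le2\varepsilon^2$ for all $x$, and $\sum_{j=0}^{k-1}W_j=kW_k/3$. So Lemma 8 gives
$$\frac{k+2}2\|r_k\|^2+\tau^2(B_k-H)_+^2\le(H+\|y\|)^2+\tfrac23k\varepsilon^2.\tag{7}$$
This proves the upper bounds. Optimality follows from Proposition 9(b) as $Z\to\infty$. ∎

### 5.3 Proofs of Theorem 3 and Corollary 4

Define the nondecreasing function
$$\Phi(t)=\sqrt t\,\mathcal K(y,t^{-1/2})=\inf_h\{\|h\|_{\ell_1}+\sqrt t\,\|y-h\|\}.$$
The next lemma says that $f_k$ attains $\Phi(k)$ up to a constant.

**Lemma 10.** *For RBoosting and for the RGA, $\sqrt k\|r_k\|\le3\Phi(k)$ and $\|f_k\|_{\ell_1}\le3\tau^{-1}\Phi(k)$.*

*Proof.* Since $\|y\|\le H+\varepsilon$, the right side of (7) is at most $4(H+\sqrt k\varepsilon)^2$. Taking the infimum over $h$ settles the case of RBoosting.

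For the RGA, the first inequality follows from the theorem of Barron et al. quoted in Section 4. For the second, put $u=y-(1-\alpha_j)f_{j-1}$. The selection rule gives $\psi(H)\le\|u-\alpha_jh\|^2+\alpha_j^2H^2$ in the proof of Lemma 6. Hence
$$\|r_j\|^2+\alpha_j^2(b_j-H)^2\le\big((1-\alpha_j)\|r_{j-1}\|+\alpha_j\varepsilon\big)^2+\alpha_j^2H^2.\tag{8}$$

If $\alpha_j=1/j$, then $f_k=k^{-1}\sum_{j\le k}b_jg_j$. Also $\|r_j\|\le\varepsilon+Hj^{-1/2}$ by inequality (2.41) of Barron et al. (2008). Multiplying (8) by $j^2$ and summing gives
$$\sum_{j=1}^k(b_j-H)^2\le\sum_{j=1}^k\left[2(j-1)\varepsilon\|r_{j-1}\|+\varepsilon^2+H^2\right]\le k(H+\sqrt k\varepsilon)^2.$$

If $\alpha_j=\min\{1,2/j\}$, then $\|f_1\|_{\ell_1}\le\|y\|\le H+\varepsilon$, and $f_k=\sum_{j=2}^k\frac{2(j-1)}{k(k-1)}b_jg_j$ for $k\ge2$. Bound the square in (8) by $(1-\alpha_j)\|r_{j-1}\|^2+\alpha_j\varepsilon^2$, multiply by $j(j-1)$, and sum. This gives
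$$\sum_{j=2}^k\frac{2(j-1)}{k(k-1)}(b_j-H)^2\le2H^2+\tfrac12k\varepsilon^2.$$

In both cases, Jensen's inequality yields $\|f_k\|_{\ell_1}\le3(H+\sqrt k\varepsilon)$. ∎

**Proof of Theorem 3.** The left inequality is in Lemma 10. For the right one, we use earlier iterates as competitors in $\Phi$ and iterate, in the manner of Berens and Lorentz (1972). Let $E_n=\min_{0\le j\le n}\|r_j\|$. Taking for $h$ the iterate that attains this minimum, we get
$$\Phi(t)\le3\tau^{-1}\Phi(n)+\sqrt t\,E_n.$$
Fix an integer $M\ge2$ with $M^{1/2-\theta}\ge3/\tau$, and set $u_i=M^{-i(1/2-\theta)}\Phi(M^i)$. Then
$$u_0\le\|r_0\|,\qquad u_{i+1}\le u_i+M^{(i+1)\theta}E_{M^i}.$$
Moreover,
$$n^\theta E_n\le4\sum_{n/2<j\le n}(j+1)^{\theta-1}\|r_j\|,$$
and these ranges of $j$ are disjoint for $n=1,M,M^2,\dots$. If $M^i\le k<M^{i+1}$, it follows that
$$\Phi(k)\le(Mk)^{1/2-\theta}u_{i+1}\le4\sqrt M\,k^{1/2-\theta}\sum_{j=0}^k(j+1)^{\theta-1}\|r_j\|.$$
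Divide by $\sqrt k$. To obtain (2), choose $\theta\in(\sigma,1/2)$ and use the monotonicity of $\mathcal K(y,\cdot)$. ∎

**Proof of Corollary 4.** The dictionary is compact, and $\tau>0$ by continuity. Let $\Pi_\lambda$ be the spectral projection of $L_K$ onto $[0,\lambda]$.

Each $h\in\operatorname{span}S$ has norm at most $\|h\|_{\ell_1}$ in the reproducing kernel Hilbert space $L_K^{1/2}(\mathbb H)$. So $\|\Pi_\lambda h\|\le\sqrt\lambda\|h\|_{\ell_1}$, and therefore $\|\Pi_\lambda y\|\le\mathcal K(y,\sqrt\lambda)$. By (2), the rate $k^{-\sigma}$ implies $\|\Pi_\lambda y\|=O(\lambda^\sigma)$. Then $\sum_{i\ge0}4^{si}\|\Pi_{2^{-i}}y\|^2<\infty$ for $s<\sigma$, which gives $y\in L_K^s(\mathbb H)$.

Conversely, let $y=L_K^su$ with $s\le1$. Then $\|\Pi_\lambda y\|\le\lambda^s\|u\|$, and $y-\Pi_\lambda y=L_Ku_\lambda$ with $\|u_\lambda\|\le\lambda^{s-1}\|u\|$. The integral $L_Ku_\lambda$ is a limit of elements of $\operatorname{span}S$ with $\ell_1$ norm at most $\|u_\lambda\|$. Hence $\mathcal K(y,\lambda)\le2\lambda^s\|u\|$, and Theorem 3 applies. ∎

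### 5.4 Proof of Theorem 5

*Upper bounds.* By homogeneity, assume $A=1$. For $\sigma<1/2$, combine Lemma 10 with Theorem 3 for some $\theta\in(\sigma,1/2)$.

Let $\sigma\ge1/2$. Since $W_j(j+1)^{-\sigma}$ increases with $j$, we have $W_k^{-1}\sum_{j<k}W_j\|r_j\|\le k^{1-\sigma}$. Lemma 8 with $h=f_i$ therefore gives
$$B_k\le2B_i+1+\sqrt{2k^{1-\sigma}(i+1)^{-\sigma}}.$$
For real $x\ge1$, let $\bar B(x)=\max_{0\le j<x}B_j$, so that $\bar B(1)=0$. Taking $i=\lceil x\rceil-1$, we obtain
$$\bar B(z)\le2\bar B(x)+1+\sqrt{2z^{1-\sigma}x^{-\sigma}},\qquad z\ge x\ge1.\tag{9}$$

If $\sigma=1$, take $x=1$ to get $B_k\le1+\sqrt2$.

If $1/2<\sigma<1$, put $q=\sigma/(1-\sigma)$ and $x_n=2^{q^n}$. Then (9) gives $\bar B(x_0)\le3$ and $\bar B(x_{n+1})\le2\bar B(x_n)+3$. So $\bar B(x_n)\le6\cdot2^n$. Choosing $n$ with $x_{n-1}\le k<x_n$ yields
$$B_k\le12(\log_2k)^{1/\log_2q}.$$

If $\sigma=1/2$, put $x_n=4^{n^2}$. Then (9) gives $\bar B(x_{n+1})\le2\bar B(x_n)+1+2^{n+1}$, so $\bar B(x_n)\le(n+1)2^n$. Choosing $n$ in the same way yields
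$$B_k\le2\big(2+\sqrt{\log_4k}\big)\,2^{\sqrt{\log_4k}}.$$

*Lower bounds.* A constant factor in the error bound can be removed by scaling $y$. For $\sigma=1$, take $S=\{y\}$ with $\|y\|=1$.

For $\sigma<1/2$, let $S=\{e_n\}$ be orthonormal and $y=\sum n^{-\sigma-1/2}e_n$. Lemma 10, with the $k$-th partial sum as competitor, gives $\|r_k\|\le C_0k^{-\sigma}$. For every $N$,
$$\|f_k\|_{\ell_1}\ge\sum_{n\le N}\langle f_k,e_n\rangle\ge N^{1/2-\sigma}-C_0\sqrt Nk^{-\sigma}.$$
Choose $N=\lfloor(2C_0)^{-1/\sigma}k\rfloor$.

For $1/2\le\sigma<1$, use Proposition 9(a), with $n$ determined by $2T_n\le k<2T_{n+1}$. If $\sigma>1/2$, then $\log T_{n+1}=q\log T_n+O(n)$ with $q>1$. Hence $\log k\le Cq^n$, which gives $2^n\ge c\Lambda_\sigma(k)$. If $\sigma=1/2$, then
$$\log_4T_{n+1}=\log_4T_n+2(n-1)+2\log_2(n+1),$$
so $n^2\le\log_4T_{n+1}\le(n+\log_2(n+1))^2$. Hence $n\le1+\sqrt{\log_4k}$ and $2^n\ge\Lambda_{1/2}(k)/(2n+2)$. ∎

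### 5.5 Proof of Proposition 9

We prescribe the residuals first and read the dictionary off them, a strategy known from lower bounds for matching pursuit (Livshits, 2009; Klusowski and Siegel, 2023). The $n$-th coordinate of our residual is constant until about time $T_n$, decays like $k^{-\sigma}$ until about $T_{n+1}$, and decays like $1/k$ afterwards. Asymptotically, each such stage doubles the step length. The main task is to check that no other weak learner ever becomes preferable.

Let $0<\eta<1$ be a small absolute constant. All terms $O(\eta)$ below have absolute implied constants. Fix $n_0\in\mathbb N\cup\{\infty\}$. Sums over $n$ run over $1\le n\le n_0$.

*Step 1: Scalar sequences.* Put
$$t_k=\frac1{\alpha_k},\qquad\nu_k=\frac k{k+1},\qquad\eta_n=\frac{\sqrt\eta}{n+1},\qquad y_n=\eta_nT_n^{-\sigma}.$$
Then $\sum\eta_n^2\le\eta$, and $T_n$ increases to infinity. Define
$$a_n(k)=\eta_n\min\{T_n^{-\sigma}t_k,\ t_k^{1-\sigma},\ T_{n+1}^{1-\sigma}\},\qquad v_n(k)=y_n+\nu_ka_n(k-1)-a_n(k),$$
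with $v_n(0)=0$. Note that $a_n(0)=y_n$. As functions of $k$, $a_n(k)$ is nondecreasing and $a_n(k)/t_k$ is nonincreasing. Since $\nu_kt_{k-1}=t_k-1$, this gives
$$0\le y_n-v_n(k)\le a_n(k)/t_k\le y_n,\qquad v_n(k)=0\ \text{ if }t_k\le T_n.\tag{10}$$

Set
$$Z_k=\sum_ny_na_n(k),\qquad P_{ij}=\sum_na_n(i)v_n(j).$$
Then $Z_k$ is nondecreasing, while $Z_k/t_k$ is nonincreasing and at most $\eta$. Hence
$$0\le Z_k-Z_{k-1}\le\eta,\qquad(1-\nu_k)Z_k\le\eta.\tag{11}$$
For $i\le k$, (10) and $\sigma\ge1/2$ give
$$0\le Z_i-P_{ik}\le\sum_na_n(k)^2/t_k\le\eta t_k^{1-2\sigma}\le\eta.\tag{12}$$

We also claim that, for all $i$ and $j$,
$$0\le P_{ij}\le\min\{Z_i,\ 4Z_j+\eta\}.\tag{13}$$
The bounds $0\le P_{ij}\le Z_i$ follow from (10). For the remaining one, note that $y_na_n(k)\le4^{n-1}\eta$, with equality when $t_k\ge T_{n+1}$. Let $p$ be the largest $n\le n_0$ with $T_n<t_j$. If there is none, then $P_{ij}=0$. Otherwise,
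$$P_{ij}\le\sum_{n\le p}4^{n-1}\eta=\eta+4\sum_{n\le p-1}4^{n-1}\eta\le\eta+4Z_j.$$

*Step 2: The dictionary.* Let $\{\phi_n\}_{n\ge0}\cup\{e_k\}_{k\ge0}$ be orthonormal. Put $\xi_k=(\nu_k+P_{kk})^{1/2}$, so that $\xi_0=0$, and define
$$y=\phi_0+\sum_ny_n\phi_n,\qquad w_k=\phi_0+\sum_na_n(k)\phi_n+\xi_ke_k.$$
For $k\ge1$, let
$$d_k=y+\nu_kw_{k-1}-w_k=\nu_k\phi_0+\sum_nv_n(k)\phi_n+\nu_k\xi_{k-1}e_{k-1}-\xi_ke_k.$$
Then $w_0=y$ and $\langle w_k,d_k\rangle=0$. Take $S=\{\hat d_k:k\ge1\}$, where $\hat d_k=d_k/\|d_k\|$.

Suppose that $r_{k-1}=\alpha_{k-1}w_{k-1}$ and that $\hat d_k$ is selected at iteration $k$. Then
$$(1-\alpha_k)r_{k-1}+\alpha_ky=\alpha_k(w_k+d_k).$$
By orthogonality, the line search gives $b_k=\|d_k\|$ and $r_k=\alpha_kw_k$. To complete the induction, it remains to show that $j=k$ maximizes $|\langle w_{k-1},\hat d_j\rangle|$.

*Step 3: The selection rule.* Since $\nu_k^2+\nu_k^2\nu_{k-1}+\nu_k=3\nu_k^2$, inequalities (11) and (12) give
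$$\|d_k\|^2=3\nu_k^2+\sum_nv_n(k)^2+\nu_k^2P_{k-1,k-1}+P_{kk}=3\nu_k^2+2Z_k+O(\eta),\tag{14}$$
$$0<\langle w_{k-1},d_k\rangle=\nu_k+P_{k-1,k}+\nu_k\xi_{k-1}^2=\nu_k(1+\nu_{k-1})+2Z_k+O(\eta).$$

Let $k\ge2$. The inequality $a^2/b\ge2a-b$ for $b>0$ shows that, for small $\eta$,
$$\langle w_{k-1},\hat d_k\rangle^2\ge2Z_k+1-\frac3{(k+1)^2}-O(\eta)>2Z_k+\frac12.\tag{15}$$
The correlation of $w_{k-1}$ with $\hat d_{k-1}$ is zero. For $j\notin\{k-1,k\}$, write $P=P_{k-1,j}$, so that $\langle w_{k-1},d_j\rangle=\nu_j+P$. By (13), (14) and $\nu_j\ge1/2$,
$$\|d_j\|^2\ge3\nu_j^2+P/2-O(\eta)\ge2\nu_j^2+P/2.$$
The Cauchy–Schwarz inequality gives $(\nu_j+P)^2\le(2\nu_j^2+P/2)(1/2+2P)$. Therefore
$$\langle w_{k-1},\hat d_j\rangle^2\le2P+\frac12\le2Z_k+\frac12.$$
Comparison with (15) shows that $\hat d_k$ is the unique maximizer.

Now let $k=1$. All $v_n(1)$ vanish, so $\langle y,\hat d_1\rangle^2=1/3$. For any $j$, we have $\langle y,d_j\rangle=\nu_j+P_{0j}$ with $P_{0j}\le1$. If $v_n(j)\ne0$, then $t_j>T_n$, and so $a_n(j)\ge T_ny_n\ge9y_n$. Hence $P_{jj}\ge9P_{0j}$, and (14) gives
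$$3(\nu_j+P_{0j})^2\le3\nu_j^2+9P_{0j}\le\|d_j\|^2.$$
Thus $\hat d_1$ is a maximizer, and it has the smallest index.

*Step 4: Conclusion.* The vector $d_k$ has a nonzero $e_k$ component, and no earlier $d_j$ has one. So $S$ is linearly independent, and (1) and (14) give
$$\|f_k\|_{\ell_1}=\sum_{j=1}^k\omega_{jk}\|d_j\|\ge\sum_{j=1}^k\omega_{jk}\sqrt{2Z_j}.\tag{16}$$

For (a), take $n_0=\infty$. Since $P_{kk}\le Z_k\le\eta t_k^{1-\sigma}$, we have $\|w_k\|^2\le4t_k^{2-2\sigma}$. Hence $\|r_k\|\le4(k+1)^{-\sigma}$. The indices $j\ge k/2$ carry weight at least $1/3$ in (16) and satisfy $2Z_j\ge Z_k$. So $\|f_k\|_{\ell_1}\ge\sqrt{Z_k}/3$. If $n\ge2$ and $k\ge2T_n$, then $Z_k\ge y_{n-1}a_{n-1}(k)=4^{n-2}\eta$. This proves (a).

For (b), take $n_0<\infty$. Then $Z_k$ eventually equals $Z=\eta(4^{n_0}-1)/3$. Put $R^2=Z/2+12$. Add to $S$ the two vectors $g^\pm=(y\pm\zeta e_0)/R$, where $\zeta>0$ makes them unit vectors. This is possible because $\|y\|^2\le1+\eta$. Then $y=R(g^++g^-)/2$, so $\|y\|_{\ell_1}\le R$.

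The new vectors are never selected. Indeed,
$$\langle w_{k-1},g^\pm\rangle^2=\frac{(1+Z_{k-1})^2}{R^2}.$$
For $k=1$, this is less than $1/3$. For $k\ge2$, the Cauchy–Schwarz inequality bounds it by
$$\frac{(2+Z_{k-1}/2)(1/2+2Z_{k-1})}{R^2}\le2Z_k+\frac12,$$
which is below (15). The enlarged dictionary is still linearly independent, since $g^\pm$ are independent and orthogonal to every $e_k$ with $k\ge1$. Thus (16) remains valid and gives $\liminf_k\|f_k\|_{\ell_1}\ge\sqrt{2Z}$. ∎

## References

A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.* 36, 2008.

H. Berens and G. G. Lorentz. Inverse theorems for Bernstein polynomials. *Indiana Univ. Math. J.* 21, 1972.

B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Ann. Statist.* 32, 2004.

R. M. Freund, P. Grigas and R. Mazumder. A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* 45, 2017.

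R. Gribonval and M. Nielsen. Nonlinear approximation with dictionaries II: Inverse estimates. *Constr. Approx.* 24, 2006.

T. Hastie, J. Taylor, R. Tibshirani and G. Walther. Forward stagewise regression and the monotone lasso. *Electron. J. Stat.* 1, 2007.

L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20, 1992.

J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

W. Li, L. Shi and H. Zhou. Minimum-norm interpolation in weighted variation spaces: Direct and inverse problems. arXiv:2611.01105, 2026.

S. Lin, Y. Wang and L. Xu. Re-scale boosting for regression and classification. arXiv:1505.01371, 2015.

E. D. Livshits. Lower bounds for the rate of convergence of greedy algorithms. *Izv. Math.* 73, 2009.

J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory* 68, 2022.

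Y. Wang, X. Guo and S.-B. Lin. Kernel-based $L_2$-Boosting with structure constraints. arXiv:2009.07558, 2020.

L. Xu, S. Lin, Y. Wang and Z. Xu. Shrinkage degree in $L_2$-rescale boosting for regression. *IEEE Trans. Neural Netw. Learn. Syst.* 28, 2017.

Y. Yu, X. Zhang and D. Schuurmans. Generalized conditional gradient for sparse estimation. *J. Mach. Learn. Res.* 18, 2017.

T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *Ann. Statist.* 33, 2005.
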